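# Sharp Stability Margins for Discretized Lipschitz Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lipschitz recurrent unit $\dot h=Ah+\tanh(Wh+u)$ is stable whenever the damping in $A$ exceeds $\|W\|$, however small the excess. We determine how large this margin must be after discretization if gradients are to stay bounded for every width and every input. For $\|A\|\le1$ and a small step $\tau$, the answer, up to constants, is $\tau$ for forward Euler and again $\tau$ for the midpoint rule. It is $\tau^3$ for Heun's method, $\tau^5$ for classical RK4, and a constant for fixed-step Dormand–Prince. For Kutta's third-order method, every positive margin suffices when $\tau\le1/3$. The classification covers all explicit Runge–Kutta schemes that have nonzero weights and in which each stage uses the preceding one, as well as a class with zero weights. We also construct a six-stage scheme of order four that preserves stability at every positive margin. Among such sequential schemes, for general 1-Lipschitz activations, its order is maximal and its stage count is minimal for that order.

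## 1 Introduction

Differential equations are a convenient design tool for recurrent neural networks (RNNs), because conditions that exclude exploding gradients can often be read off the weights. The network that is trained, however, is a discretization of the equation. A stability guarantee is useful only to the extent that it survives this step.

Erichson et al. (2021) introduced the Lipschitz recurrent unit

$$\dot h=Ah+\sigma(Wh+u),\qquad h\in\mathbb R^N. \tag{1}$$

Here $u$ collects the encoded input and the offset, and $\sigma$ is 1-Lipschitz, usually $\tanh$. Using Euclidean and spectral norms, define the *margin*

$$\varepsilon=-\lambda_{\max}(A^{\rm sym})-\|W\|,\qquad A^{\rm sym}=\tfrac12(A+A^T).$$

Their Theorem 1(a) gives global exponential stability when $\varepsilon>0$ and $W$ is nonsingular. Perturbations then decay at least as fast as $e^{-\varepsilon t}$, so long memory requires a small margin. They discretize (1) by forward Euler and by the midpoint rule, and appeal to the stability regions of these schemes for the choice of step.

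We ask how far a better integrator can improve the resulting guarantee. The matrix $A$ is the same at every stage of a step, but the slopes of $\sigma$ change from stage to stage. The interaction of the two decides stability, and stability regions do not detect it.

Our contributions concern explicit Runge–Kutta schemes in which each stage uses the preceding one.

- In Section 3, we find the *sharp order of the margin* needed for bounded gradients in all tanh units, for small steps (Theorem 1). The result covers every such scheme with nonzero weights, and also the midpoint rule. The midpoint rule gains no order over Euler, whereas Heun's method gains two at the same cost.
- The lower bounds are *tanh networks with periodic inputs*, of width depending on the step. For the midpoint rule and RK4, their gradients explode although every frozen Jacobian passes the stability-region test.
- In Section 4, we *characterize the schemes that preserve the full stability condition*, for all continuously differentiable 1-Lipschitz activations (Theorem 2). We give an explicit step bound for one of order three and construct an optimal one of order four.

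## 2 Related Work

**Stability of recurrent units.** Chang et al. (2019) analyze the Euler step of an antisymmetric RNN through Jacobian eigenvalues. Kozachkov et al. (2022) point out that such eigenvalues do not certify stability of time-varying systems. Davydov and Bullo (2024) and Gokhale et al. (2026) give sharp matrix inequalities for contractivity of Lur'e systems and recurrent networks. We fix the continuous-time certificate and study what the integrator does to it.

**Contractive Runge–Kutta methods.** Our starting point is the energy identity of Burrage and Butcher (1979) and Crouzeix (1979). For explicit methods, the standard nonlinear theory is the circle contractivity of Dahlquist and Jeltsch (1979); see also Sanz-Serna and Zygalakis (2019). Applied to (1), it requires a margin proportional to the step, whatever the order of the scheme. The necessity of positive weights and the resulting order barrier come from that theory, and we reuse both arguments in Theorem 2.

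For constant dissipative matrices, Tadmor (2002), Sun and Shu (2018) and Achleitner et al. (2023) obtain step bounds that need no margin. For time-dependent dissipative matrices, Ranocha and Ketcheson (2020) rule out energy stability for a large class of explicit schemes, which includes Kutta's. Their examples choose a separate coefficient at each stage, an idea that we also use. Lipschitz units lie between these two settings, and neither theory gives their exponents.

**Pseudo-symplectic methods.** The condition $M\mathbf 1=0$ below is Butcher's simplifying assumption $D(1)$. Further conditions on the kernel of $M$ are used to design pseudo-symplectic schemes, including six-stage schemes of order four (Aubry and Chartier, 1998; Stepanov, 2023). There they reduce the drift of invariants. Here they determine stability, together with a sign condition.

## 3 Stability Analysis of Discretized Lipschitz Units

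We normalize $\|A\|\le1$. This loses nothing, since rescaling state and time replaces the step $\Delta t$ by $\tau=\|A\|\Delta t$ and the margin by $\varepsilon/\|A\|$. As in Erichson et al. (2021), the input is held fixed during a step. With $f_t(h)=Ah+\sigma(Wh+u_t)$, an explicit $s$-stage scheme reads

$$X_i=h_t+\tau\sum_{j<i}a_{ij}f_t(X_j),\qquad h_{t+1}=h_t+\tau\sum_j b_jf_t(X_j). \tag{2}$$

Call the scheme *serial* if $\sum_jb_j=1$, $b_s\ne0$, and $a_{j+1,j}\neq0$ for all $j<s$. All schemes named in this paper are serial.

**Definition 1.** The *critical margin* $\varepsilon^*(\tau)$ is the infimum of all $\varepsilon>0$ with the following property. Every tanh unit of any width, with $\|A\|\le1$ and margin at least $\varepsilon$, satisfies $\sup_T\|\partial h_T/\partial h_0\|<\infty$ for every initial state and every input sequence in $\mathbb R^N$.

Write $\mathsf a=(a_{ij})$, $B=\operatorname{diag}(b)$, and

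$$M=B\mathsf a+\mathsf a^TB-bb^T .$$

Two numbers govern the analysis:

$$q=\min\{k\ge1: M\mathsf a^{k-1}\mathbf 1\neq0\},\qquad \mu=g^TMg,\quad\text{where } g=\mathsf a^{q-1}\mathbf 1. \tag{3}$$

For a serial scheme $q$ exists, since the vectors $\mathsf a^{k-1}\mathbf 1$ span $\mathbb R^s$ and $M_{ss}=-b_s^2\ne0$. The constants $c,C>0$, and those implied by $\asymp$ and $O(\cdot)$, depend only on the scheme unless a subscript says otherwise.

**Theorem 1.** *Fix a serial scheme. The following hold for all sufficiently small $\tau$.*

*(a) If some weight $b_j$ is negative, then $\varepsilon^*(\tau)\asymp1$.*

*(b) If no weight is negative, and $b_j=0\ne\sum_ib_ia_{ij}$ for some $j$, then $\varepsilon^*(\tau)\asymp\tau$.*

*(c) If all weights are positive, then*

$$\varepsilon^*(\tau)\asymp\tau^{2q-1}\ \text{ if }\mu<0,\qquad \varepsilon^*(\tau)\asymp\tau^{2q+1}\ \text{ if }\mu=0,\qquad \varepsilon^*(\tau)=0\ \text{ if }\mu>0 .$$

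*Each nonzero lower bound is witnessed by a unit with nonsingular $W$, a periodic input, and a periodic trajectory along which the gradient grows exponentially. In (b) and (c), if $\varepsilon$ is at least $C$ times the stated power of $\tau$ (or merely positive, in the last case), then every trajectory satisfies $\|\partial h_T/\partial h_0\|\le Ce^{-c\varepsilon\tau T}$.*

Table 1 evaluates the theorem for standard schemes. The eigenvalue test gives the margin needed to place $\{\tau\lambda:|\lambda|\le2,\ \Re\lambda\le-\varepsilon\}$ in the stability region. This set contains the scaled spectrum of every Jacobian of (1).

| Scheme | Deciding data | Eigenvalue test | Critical margin |
|---|---|---|---|
| Forward Euler | $q=1,\ \mu=-1$ | $\tau$ | $\tau$ |
| Midpoint | $b_1=0,\ b_2a_{21}=1/2$ | $\tau^3$ | $\tau$ |
| Heun (order 2) | $q=2,\ \mu=-1/4$ | $\tau^3$ | $\tau^3$ |
| SSPRK(3,3) | $q=1,\ \mu=0$ | $0$ | $\tau^3$ |
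| Kutta (order 3) | $q=2,\ \mu=1/12$ | $0$ | $0$ |
| Classical RK4 | $q=2,\ \mu=0$ | $0$ | $\tau^5$ |
| Dormand–Prince (six-stage update, fixed step) | $b_5<0$ | $0$ | $1$ |
| Scheme (4) below | $q=3,\ \mu=1/288$ | $0$ | $0$ |

*Table 1: Required margins as $\tau\to0$, up to constant factors.*

The case $\mu=0$ is the delicate one. For RK4, $g=(0,\frac12,\frac12,1)^T$ and $Mg=(0,-\frac1{12},\frac1{12},0)^T$, and the one-step energy estimate gives only $\varepsilon^*\le C\tau^4$. The extra power appears because tanh acts coordinatewise. Lowering the slope of a neuron can add energy to a perturbation only while the corresponding coordinate is close to a zero crossing, and crossings are rare. The matching example lowers one slope at two crossings in each period.

Theorem 1 is proved in Appendices A.1–A.3. Its upper bounds use only that the activation is coordinatewise with slopes in $[0,1]$.

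## 4 Margin-Free Integration Schemes

The continuous-time guarantee holds for any 1-Lipschitz map $\sigma:\mathbb R^N\to\mathbb R^N$, coordinatewise or not. We now identify the schemes that inherit it at this level of generality.

**Definition 2.** A scheme is *margin-free* if there is $\tau_0>0$ with the following property. For $\tau\le\tau_0$, gradients are bounded along each trajectory of every unit with $\|A\|\le1$, positive margin, and a $C^1$, 1-Lipschitz map $\sigma$.

**Theorem 2.** *A serial scheme is margin-free if and only if all its weights are positive and $\mu>0$. In that case, for small $\tau$ independent of the margin, each step is a strict Euclidean contraction. A serial margin-free scheme has order at most four, and order four requires at least six stages. Both bounds are attained by*

$$\begin{array}{c|cccccc}
0\\
1/4&1/4\\
1/2&-1/2&1\\
1/2&1/2&-1&1\\
3/4&-1/4&1&-1/4&1/4\\
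1&1&-1&1/2&-1/2&1\\ \hline
&1/12&1/3&1/12&1/12&1/3&1/12
\end{array} \tag{4}$$

At order three, a classical scheme works with a step of moderate size.

**Proposition 1.** *Kutta's method, given by $a_{21}=\frac12$, $a_{31}=-1$, $a_{32}=2$ and $b=(\frac16,\frac23,\frac16)$, is a strict Euclidean contraction for every unit in Definition 2 and every $\tau\le\frac13$.*

Both results are proved in Appendix A.4.

## 5 Conclusion

In the worst case, replacing Euler by the midpoint rule improves the stability guarantee of a Lipschitz unit by at most a constant factor. A suitable third stage removes the dependence of the step on the margin, while RK4 brings it back.

These statements are uniform over widths and inputs. We have not optimized the width of the examples, and we make no claim about typical trained networks. Theorem 1 also leaves out one class of serial schemes: those with nonnegative weights, at least one of them zero, and $\sum_ib_ia_{ij}=0$ whenever $b_j=0$. Theorem 2 shows that they are not margin-free, but we do not determine their critical margin for tanh.

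## A Proofs

Except in the proof of Proposition 1, $\tau$ is assumed sufficiently small.

### A.1 The Energy Identity

Differentiating (2) with respect to $h_t$ in a direction $v$ gives

$$Y_i=v+\sum_{j<i}a_{ij}K_j,\qquad K_j=\tau(A+D_jW)Y_j,\qquad v^+=v+\sum_jb_jK_j. \tag{5}$$

The *gate* $D_j$ is the Jacobian of $\sigma$ at stage $j$. Define the polynomials

$$y(z)=(I-z\mathsf a)^{-1}\mathbf 1,\qquad p(z)=(I-z\mathsf a^T)^{-1}b,\qquad R(z)=1+zb^Ty(z).$$

Suppose that $K_j=ZY_j+w_j$ for a matrix $Z$ with $\|Z\|\le2\tau$. Stacking the stages gives $K=(I-\mathsf a\otimes Z)^{-1}(\mathbf 1\otimes Zv+w)$, and hence

$$v^+=R(Z)v+\sum_jp_j(Z)w_j,\qquad Y_j=y_j(Z)v+O\Big(\sum_{i<j}\|w_i\|\Big). \tag{6}$$

**Lemma 1.** *Put $\mathcal E_j=-2\langle Y_j,K_j\rangle$, $\mathcal E=\sum_jb_j\mathcal E_j$, $\mathcal Q=\sum_{i,j}M_{ij}\langle K_i,K_j\rangle$ and $\psi=Z^qv$. Then*

$$\|v^+\|^2=\|v\|^2-\mathcal E-\mathcal Q, \tag{7}$$

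$$\mathcal Q=\mu\|\psi\|^2+2(g^TM\mathsf ag)\langle\psi,Z\psi\rangle+2\sum_j(Mg)_j\langle w_j,\psi\rangle+O(\tau^2\|\psi\|^2+\|w\|^2). \tag{8}$$

*Moreover, for real $\theta\to0$ and complex $z\to0$, and with $\chi_j=(Mg)_j/b_j$ when $b_j\neq0$,*

$$|R(i\theta)|^2=1-\mu\theta^{2q}+O(\theta^{2q+2}),\qquad \frac{p_j(z)}{b_jR(z)y_j(-z)}=1-\chi_j(-z)^q+O(z^{q+1}). \tag{9}$$

*Proof.* For (7), expand $\|v+\sum_jb_jK_j\|^2$ and substitute $v=Y_j-\sum_la_{jl}K_l$ in $\langle v,K_j\rangle$.

Next, $K=\sum_{k\ge1}\mathsf a^{k-1}\mathbf 1\otimes Z^kv+w+O(\tau\|w\|)$. The terms with $k<q$ lie in the kernel of $M\otimes I$. What remains is

$$g\otimes\psi+\mathsf ag\otimes Z\psi+w+O(\tau^2\|\psi\|+\tau\|w\|),$$

which gives (8). Taking $w=0$ and $Z=i\theta$ on $\mathbb C=\mathbb R^2$ gives the first part of (9). In particular, $R(z)R(-z)=1+O(z^{2q})$.

Finally, $b=B(I+z\mathsf a)y(-z)$ implies

$$(I-z\mathsf a^T)\big(R(-z)p(z)-By(-z)\big)=zMy(-z)=-(-z)^qMg+O(z^{q+1}).$$

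Since $2q\ge q+1$, the second part of (9) follows. ∎

### A.2 Proof of the Upper Bounds in Theorem 1

Every margin is at most one, which settles (a). Write $W=\gamma V$ with $\gamma=\|W\|<1$ and $\|V\|=1$. For any vector $Y$ and any $\|D\|\le1$, put $\xi=VY$. Then

$$-2\langle Y,(A+DW)Y\rangle=-2\langle Y,(A+\gamma I)Y\rangle+\gamma\|Y-D\xi\|^2+\gamma(\|Y\|^2-\|\xi\|^2)+\gamma(\|\xi\|^2-\|D\xi\|^2). \tag{10}$$

All four terms are nonnegative, and the first is at least $2\varepsilon\|Y\|^2$. Thus $\mathcal E_j\ge2\tau\varepsilon\|Y_j\|^2$. For nonnegative weights, (7) gives $\|v^+\|^2\le(1-2\tau\varepsilon+C\tau^2)\|v\|^2$, which settles (b). From now on all weights are positive.

**The cases $\mu\ne0$.** Take $Z=\tau(A+\gamma I)$ and $w_j=\tau\gamma(D_jVY_j-Y_j)$. By (10),

$$\|w_j\|^2\le\tau\gamma\,\mathcal E_j. \tag{11}$$

The terms of (8) that involve $w$ are therefore at most $\frac12\mathcal E+C\tau\|\psi\|^2$ in absolute value. Since $Y_1=v$,

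$$\|v^+\|^2\le(1-b_1\tau\varepsilon)\|v\|^2-(\mu-C\tau)\|Z^qv\|^2. \tag{12}$$

If $\mu>0$, this is a contraction for every $\varepsilon>0$. If $\mu<0$, the factor is at most $1-b_1\tau\varepsilon+C\tau^{2q}$. Both claims follow. Note that (12) used only $\|D_j\|\le1$.

For $\mu=0$ we need a discrete form of the classical sublevel set estimate. Let $\Delta$ denote the forward difference in $t$, and let sums over $t<T$ start at $t=0$.

**Lemma 2 (Zero crossings).** *For $q\ge1$ and $H>0$, every real sequence $(\xi_t)$, with $d_t=\Delta^q\xi_t$, satisfies*

$$\sum_{t<T:\ |\xi_t|\le H|d_t|}|d_t|\ \le\ C_{q,H}\Big(\min_{t<T}|d_t|+\sum_{t<T}|\Delta d_t|\Big).$$

*Proof.* We use a fact due to Popoviciu. For integers $t_0<\dots<t_q$, the divided difference $\xi[t_0,\dots,t_q]$ is a convex combination of the numbers $d_t/q!$ with $t_0\le t\le t_q-q$. To see this, insert a missing integer $r\in(t_0,t_q)$ by means of

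$$(t_q-t_0)\,\xi[t_0,\dots,t_q]=(t_q-r)\,\xi[t_1,\dots,t_q,r]+(r-t_0)\,\xi[t_0,\dots,t_{q-1},r],$$

and use induction on $t_q-t_0$.

Cut $\{0,\dots,T-1\}$ into consecutive blocks. A block that starts at $t'$ has *height* $\lambda=|d_{t'}|$, and ends just before the first later $t$ with $|d_t-d_{t'}|>\lambda/2$. Blocks of height zero contribute nothing. On any other block, $d$ has constant sign and $\lambda/2\le|d_t|\le3\lambda/2$. Every divided difference of order $q$ within it therefore has modulus at least $\lambda/(2q!)$.

Suppose the block contains more than $q\ell$ indices with $|\xi_t|\le H|d_t|$. Choose $q+1$ of them at mutual distances at least $\ell$. By Lagrange's formula, their divided difference has modulus at most $3(q+1)H\lambda/(2\ell^q)$. For a large $\ell=\ell(q,H)$ this is a contradiction. So each block contributes at most $\frac32q\ell\lambda$.

Put $\Omega=\sum_{t<T}|\Delta d_t|$. By the stopping rule, the heights of all blocks but the last sum to at most $2\Omega$. The last height is at most $\min_{t<T}|d_t|+\Omega$. ∎

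**The case $\mu=0$.** Now the gates are diagonal with entries in $[0,1]$. We use a different splitting:

$$Z=\tau(A+W),\qquad \xi_j=VY_j,\qquad w_j=-\tau\gamma(I-D_j)\xi_j .$$

Superscripts will denote coordinates. Since $1-x\le1-x^2$ on $[0,1]$, the last term of (10) gives

$$\sum_k|w_j^k||\xi_j^k|\le\mathcal E_j,\qquad |w_j^k|\le\tau\gamma|\xi_j^k|. \tag{13}$$

In particular, (11) still holds. Define a seminorm by $[Y]^2=-2\langle Y,ZY\rangle$. It satisfies

$$[Y]^2\le4\tau\|Y\|^2,\qquad \tau\gamma\|Y-VY\|^2\le[Y]^2,\qquad [Y_j]^2\le2\mathcal E_j. \tag{14}$$

The second bound is (10) with $D=I$. For the third, compare (10) at $D=I$ and at $D=D_j$, using

$$\|Y-\xi\|^2\le2\|Y-D\xi\|^2+2\|\xi-D\xi\|^2,\qquad \|\xi-D\xi\|^2\le\|\xi\|^2-\|D\xi\|^2.$$

By (11) and (14), $|\langle w_j,\psi-V\psi\rangle|\le\mathcal E_j^{1/2}[\psi]$. Lemma 1 now yields

$$\|v^+\|^2\le\|v\|^2-\tfrac34\mathcal E+C[\psi]^2+C\sum_j|\langle w_j,V\psi\rangle|+C\tau^{2q+2}\|v\|^2. \tag{15}$$

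We sum (15) over $T=\lceil1/\tau\rceil$ steps, adding a time index $t$ and taking $\|v_0\|=1$. Continue the recursion for $t\ge T$ with all gates equal to $I$, so that $w_t=0$ there. Each step changes the norm by a factor $1+O(\tau)$, so $\|v_t\|\asymp1$ for $t\le2T$.

Let $\mathcal S$ be the sum of $\mathcal E$ over the $T$ steps, and put $\eta^2=\tau^{2q+1}+\tau\mathcal S$. Then $\mathcal S\ge c\varepsilon$ and $\sum_t\|w_t\|^2\le C\eta^2$. For $k\le q+1$, (6) gives

$$\Delta^kY_{j,t}=(R(Z)-I)^ky_j(Z)v_t+O\Big(\sum_{l=0}^k\|w_{t+l}\|\Big).$$

Since $(R(z)-1)^ky_j(z)=z^k+O(z^{k+1})$, we obtain

$$\sum_{t<T}\big(\|\Delta^qY_{j,t}-\psi_t\|^2+\|\Delta^{q+1}Y_{j,t}\|^2+\tau^2\|\Delta^qY_{j,t}\|^2\big)\le C\eta^2. \tag{16}$$

*The seminorm term.* Fix an integer $L\ge2$. The polynomial $(x-1)^q-L^{-q}(x^L-1)^q$ is divisible by $(x-1)^{q+1}$. Substituting the time shift for $x$ gives

$$[\Delta^qv_t]\le CL^{-q}\sum_{l=0}^q[v_{t+lL}]+C_L\sum_{l=0}^{qL-1}\|\Delta^{q+1}v_{t+l}\|.$$

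Use this for $t<T-qL$, together with (14), (16) and $v_t=Y_{1,t}$. For the remaining $qL$ times, use $[\psi_t]^2\le C\tau^{2q+1}$. The result is

$$\sum_{t<T}[\psi_t]^2\le CL^{-2q}\mathcal S+C_L\eta^2. \tag{17}$$

*The gate term.* Fix $j$ and $H\ge1$, and let $d_t=\Delta^q\xi_{j,t}$. By (16) and Cauchy–Schwarz, replacing $V\psi_t$ by $d_t$ changes $\sum_{t<T}|\langle w_{j,t},V\psi_t\rangle|$ by at most $C\eta^2$.

By (13), the pairs $(k,t)$ with $|\xi_{j,t}^k|>H|d_t^k|$ contribute at most $\mathcal S/(b_jH)$ in total. Each other pair contributes at most $\tau H(d_t^k)^2$. Apply Lemma 2 to each coordinate, square it, and use Cauchy–Schwarz. This bounds the sum of $(d_t^k)^2$ over these other pairs by

$$C_H\Big(\frac1T\sum_{t<T}\|d_t\|^2+T\sum_{t<T}\|\Delta d_t\|^2\Big)\le C_H\,\eta^2/\tau,$$

where the last step is (16). Hence

$$\sum_{t<T}|\langle w_{j,t},V\psi_t\rangle|\le C\mathcal S/H+C_H\eta^2. \tag{18}$$

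Insert (17) and (18) into the sum of (15). Choose $L$ and $H$ large, and then $\tau$ small. We find

$$\|v_T\|^2\le1-\tfrac12\mathcal S+C\tau^{2q+1}\le1-c\varepsilon+C\tau^{2q+1}.$$

Iterating over windows of length $T$ proves the claim. ∎

### A.3 Proof of the Lower Bounds in Theorem 1

Each example is built around a *core* of dimension $n_0\le3$ with

$$A_0=S-(\tfrac14+\varepsilon_0)I,\qquad W_0=\tfrac14I,\qquad S^T=-S,\quad \|S\|\le\tfrac12,\quad 0<\varepsilon_0\le\tfrac14 .$$

A held input cannot set the gates of different stages separately. The next lemma shows that additional neurons can.

**Lemma 3 (Realization).** *Let $\sigma_0:\mathbb R^{n_0}\to\mathbb R^{n_0}$ be odd and $C^1$. Let $D_{j,t}$ be values of its Jacobian, with period $n$ in $t$. One can add tanh neurons to the core with activation $\sigma_0$ so that the resulting unit has $\|A\|\le1$, nonsingular $W$ and margin at least $\varepsilon_0/2$, and has the following property. Along some periodic trajectory, driven by a periodic input, perturbations of the core stay in the core and obey (5) with $A_0$, $W_0$ and the gates $D_{j,t}$.*

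*Proof.* Call a sequence *antiperiodic* if a shift by $n$ changes its sign. Since $\sigma_0'$ is even, there are antiperiodic $\zeta_{j,t}$ with $\sigma_0'(\zeta_{j,t})=D_{j,t}$. Run the scheme on the core with the nonlinear term at stage $j$ replaced by $\sigma_0(\zeta_{j,t})$. This is an affine recursion whose linear part $R(\tau A_0)$ has norm below one. It therefore has an antiperiodic solution, with stage values $X_{j,t}$.

It remains to supply the core with the additional preactivations $\pi_{j,t}=\zeta_{j,t}-W_0X_{j,t}$. The input can supply any term that is independent of $j$. So we only need the antiperiodic differences $\pi_{j,t}-\pi_{1,t}$ for $2\le j\le s$.

Fix one core coordinate. Consider a *clock* of $s-1$ uncoupled neurons

$$\dot x_l=-\lambda_lx_l+\tanh(x_l/4+u_l),$$

with distinct $\lambda_l\in[\frac12,1]$, and put $z_l=\tau(\frac14-\lambda_l)$. Since $|R(z_l)|<1$ and tanh is odd, the implicit function theorem assigns to each small antiperiodic input a small antiperiodic trajectory of the scheme, smoothly.

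For $2\le j\le s$ and $0\le t<n$, let $F_{j,t}$ be the sum over the clock of the value at stage $j$ minus the value at stage $1$. This defines a smooth map $F$ from a neighborhood of $0$ in $\mathbb R^{(s-1)n}$ to $\mathbb R^{(s-1)n}$, with $F(0)=0$. Its linearization is

$$(F'(0)u)_{j,t}=\sum_l\frac{y_j(z_l)-1}{z_l}\,k_{l,t},\qquad k_{l,t}=z_lx_{l,t}+\tau u_{l,t},$$

where $x$ is the linearized trajectory.

Because the scheme is serial, the polynomials $(y_j(z)-1)/z$ have exact degrees $0,\dots,s-2$. Hence $F'(0)u=0$ forces $k=0$. Then $x$ is constant in time, so $x=0$ by antiperiodicity, and $u=0$. Thus $F'(0)$ is invertible, and the image of $F$ contains a neighborhood of $0$.

Take $\ell$ identically driven copies of the clock. Connect each of their neurons to the chosen core coordinate through $W$, with weight $\varepsilon_0/(2\sqrt{s\ell})$. They supply the differences $\frac12\varepsilon_0\sqrt{\ell/s}\,F$, which can match the target once $\ell$ is large. Use separate clocks for the different core coordinates.

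The matrix $W$ is now $\frac14I$ plus a strictly triangular matrix of norm at most $\varepsilon_0/2$. Also $\|A\|\le1$ and $A^{\rm sym}\preceq-(\frac14+\varepsilon_0)I$. The core does not feed the clocks, which gives the statement about perturbations. ∎

For $\sigma_0=\tanh$, every diagonal gate with entries in $[\frac12,1]$ is available. It therefore suffices to find periodic gates whose period map has spectral radius above one.

We first compute with $\varepsilon_0=0$. Then $K_j=ZY_j-\frac\tau4(I-D_j)Y_j$ with $Z=\tau S$. Restoring $\varepsilon_0$ changes one step by $O(\tau\varepsilon_0)$. For fixed $\omega>0$, it changes a product of $O(1/(\omega\tau))$ steps by $O_\omega(\varepsilon_0)$.

Unspecified gates equal $I$. If only $D_j=I-\rho ee^T$ differs from $I$, where $e$ is a coordinate vector and $0<\rho\le\frac12$, then (6) shows that the step is exactly

$$R(Z)-\tfrac14\tau\rho\;p_j(Z)\,ee^Ty_j(Z). \tag{19}$$

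**A negative weight.** Take $n_0=1$, $S=0$, and $D_j=\frac12$ at a stage with $b_j<0$. The multiplier is $1+\tau|b_j|/8-\tau\varepsilon_0+O(\tau^2)$. It exceeds one for a small constant $\varepsilon_0$.

**Positive weights and $\mu<0$.** Take $n_0=2$ and $S=i/2$ on $\mathbb C$. By (9), the multiplier has modulus at least $1+c\tau^{2q}-C\tau\varepsilon_0$. Choose $\varepsilon_0$ to be a small multiple of $\tau^{2q-1}$.

The other two cases use a rotation tuned close to resonance. Given $\omega\in(0,\frac14]$ and $\nu=O(\tau)$, let $m=\lceil1/(\omega\tau)\rceil$ and choose a small $\theta>0$ such that

$$4m\varphi=2\pi+\nu,\qquad \varphi=\arg R(i\theta). \tag{20}$$

Since $\varphi=\theta+O(\theta^2)$, we have $\theta=\frac{\pi}{2m}(1+O(\tau))\in[\omega\tau,2\omega\tau]$. We take $Z=\theta J$ for a generator $J$ of plane rotations, put $Q=e^{\varphi J}$, and use gates of period $4m$. Note that $Q^{4m}=e^{\nu J}$.

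**A zero weight.** Let $b_j=0$ and $\beta=\sum_ib_ia_{ij}\neq0$, so that $p_j(z)=\beta z+O(z^2)$. Take $n_0=2$, $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and $e=e_1$. Apply (19) with $\rho=\frac12$ during the first $m$ steps of each period. Each of these steps equals

$$R(Z)\big(I-\tfrac18\tau\beta\theta Jee^T+O(\tau\theta^2)\big),$$

and $R(Z)=|R(i\theta)|Q$. By a Riemann sum,

$$\theta\sum_{t<m}Q^{-t}ee^TQ^t=\frac\pi4I-\frac12\begin{pmatrix}0&1\\1&0\end{pmatrix}+O(\tau).$$

Choose $\nu=\pi\tau\beta/32$, which cancels the contribution of $\frac\pi4I$. Since $|R(i\theta)|^{4m}=1+O(\omega\tau)$, the period map is

$$I+\frac{\tau\beta}{16}\operatorname{diag}(-1,1)+O(\omega\tau+\tau^2)+O_\omega(\varepsilon_0).$$

Choose $\omega$ small, and then $\varepsilon_0$ a small multiple of $\tau$. Gershgorin's theorem gives an eigenvalue of modulus above one.

**Positive weights and $\mu=0$.** Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Let $J(r,a)=(0,ia)$ and $e=(1,1)/\sqrt2$. Choose orthonormal neuron coordinates in which $e$ is a coordinate vector. This preserves the form of the core.

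Put $\kappa=\frac18\tau\min_jb_j$. Apply (19) twice per period, with $\rho=4\kappa/(\tau b_j)$: at a stage $j_1$ of step $0$, and at a stage $j_2$ of step $m$. The stages are chosen below.

By (9), $R(Z)=Q+O(\theta^{2q+2})$. Factor $R(Z)$ out of (19) on the left, replace these factors and the ungated steps by $Q$, and move all rotations to the left. The period map becomes

$$e^{\nu J}(I-\kappa G)+E,\qquad \|E\|\le C\theta^{2q+1}+C_\omega\varepsilon_0, \tag{21}$$

where

$$I-\kappa G=(I-\kappa f_2r_2^T)(I-\kappa f_1r_1^T),\qquad r_l=\frac{(1,\rho_l)}{\sqrt2},\qquad f_l=\frac{(1,\rho_l(1+\delta_l))}{\sqrt2}.$$

Here $\rho_1=y_{j_1}(-i\theta)\to1$ and $\rho_2=e^{-im\varphi}y_{j_2}(-i\theta)\to-i$ as $\tau\to0$. By (9),

$$\delta_l=-\chi_{j_l}(-i\theta)^q+O(\theta^{q+1}).$$

In particular, $G$ converges to a fixed symmetric matrix $G_0$ of rank two.

A right null vector of $G$ is $x=(-1,a)$, where $\Re(\bar\rho_la)=1$ for $l=1,2$. Thus $a\to1-i$. A left null vector is $x'=(-1,a+d)$, where $\Re\big(\overline{\rho_l(1+\delta_l)}(a+d)\big)=1$. Subtracting the equations gives

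$$\Re d=\Im\delta_1-\Re\delta_1+o(\theta^q),\qquad \Im d=\Re\delta_2+\Im\delta_2+o(\theta^q).$$

Therefore $\langle x',x\rangle\to3$, and

$$\langle x',Jx\rangle=\Re(\bar d\,ia)=\Re(\delta_2-\delta_1)+\Im(\delta_1+\delta_2)+o(\theta^q)=(c_0+o(1))\theta^q. \tag{22}$$

We can arrange that the real constant $c_0$ is nonzero. If $q$ is odd, take $j_1=j_2$ with $\chi_{j_1}\ne0$. If $q$ is even, then $M\mathbf 1=0$, so $\sum_jb_j\chi_j=\mathbf 1^TMg=0$. As $Mg\neq0$, the $\chi_j$ are not all equal, and we take $\chi_{j_1}\ne\chi_{j_2}$.

The simple eigenvalue $0$ of $G_0$ extends to a real-analytic function on a neighborhood of $G_0$, with bounded second derivatives. This function vanishes at $G$, where its derivative in a direction $X$ is $\langle x',Xx\rangle/\langle x',x\rangle$. Write (21) as $I-\kappa(G-X)$ with $\kappa X=(e^{\nu J}-I)(I-\kappa G)+E$. When $|\nu|+\|E\|=o(\kappa)$, it follows that (21) has a real eigenvalue

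$$1+\nu\frac{\langle x',Jx\rangle}{\langle x',x\rangle}+O\big(\nu^2/\kappa+\|E\|\big).$$

Set $\nu=\alpha\kappa(\pi/(2m))^q$. By (22) and $\theta=O(\omega\kappa)$, the eigenvalue is

$$1+\kappa\theta^{2q}\Big(\frac{c_0\alpha}3+O(\alpha^2)+O(\omega)+o(1)\Big)+O_\omega(\varepsilon_0).$$

Choose $\alpha$ small with the sign of $c_0$, then $\omega$ small, and finally $\varepsilon_0$ a small multiple of $\tau^{2q+1}$. The eigenvalue exceeds one for all small $\tau$. This completes the proof of Theorem 1. ∎

### A.4 Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Sufficiency and contraction follow from (12). Theorem 1 excludes negative weights, and also positive weights with $\mu\le0$.

**Zero weights.** We adapt the argument of Dahlquist and Jeltsch. Suppose the weights are nonnegative, and let $j$ be the last index with $b_j=0$. Then $j<s$ and $b_{j+1}>0$. Take the core $\mathbb C$ with $S=0$ and gates $D_l=1+4z_l/\tau$, where $|z_l+\tau/4|\le\tau/4$. Let $z_l=0$ unless $l\in\{j,j+1\}$. At $\varepsilon_0=0$ the multiplier is

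$$1+b_{j+1}z_{j+1}(1+a_{j+1,j}z_j).$$

Choose $z_j$ nonreal. The disc contains points in every direction of the open left half-plane, so we can choose $z_{j+1}$ to give the second term a positive real part. The modulus then exceeds one, and still does for small $\varepsilon_0>0$.

To realize these gates, take a smooth, compactly supported cutoff $\phi:[0,\infty)\to[0,1]$ that equals one near zero and satisfies $-1\le r\phi'(r)\le0$. Define

$$\sigma_0(x)=\sum_{l,\pm}\phi(|x\mp\zeta_l|)\,D_l(x\mp\zeta_l),$$

with centers $\pm\zeta_l$ chosen so that the supports are disjoint. This map is odd and smooth, and $\sigma_0'(\zeta_l)=D_l$. On each support, its Jacobian is $D_l$ times a symmetric matrix with eigenvalues $\phi$ and $\phi+r\phi'$. Hence $\sigma_0$ is 1-Lipschitz, and Lemma 3 applies.

**Order at most four.** Let $\mathbf c=\mathsf a\mathbf 1$, $\mathbf d=\mathsf a\mathbf c$ and $\langle x,y\rangle_b=\sum_jb_jx_jy_j$. The conditions for order five give

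$$\sum_jb_j\big(\mathbf d_j-\tfrac12\mathbf c_j^2\big)^2=\tfrac1{20}-\tfrac1{10}+\tfrac1{20}=0.$$

With positive weights this is impossible, since the term $j=2$ equals $b_2a_{21}^4/4>0$.

**At least six stages.** Order four implies $|R(i\theta)|^2=1+O(\theta^6)$. So $\mu>0$ and (9) force $q\ge3$, that is, $M\mathbf 1=M\mathbf c=0$.

Let $R_k$ be the coefficient of $z^k$ in $R$. The coefficient of $\theta^6$ in $|R(i\theta)|^2$ is $2R_5-2R_6-\frac1{72}$. The equations $\mathbf 1^TM\mathsf a\mathbf d=0$ and $\mathbf c^TM\mathbf d=0$ read

$$R_5+\langle\mathbf c,\mathsf a\mathbf d\rangle_b=\tfrac1{24},\qquad \langle\mathbf c,\mathsf a\mathbf d\rangle_b+\|\mathbf d\|_b^2=\tfrac1{12}.$$

If $s\le5$, then $R_6=0$, and the coefficient of $\theta^6$ equals

$$2\big(\|\mathbf d\|_b^2-\tfrac7{144}\big)=2\big\|\mathbf d-\tfrac12\mathbf c+\tfrac1{12}\mathbf 1\big\|_b^2\ge\frac{b_1}{72}>0.$$

The equality uses the order conditions $\langle\mathbf 1,\mathbf c\rangle_b=\frac12$, $\|\mathbf c\|_b^2=\frac13$, $\langle\mathbf 1,\mathbf d\rangle_b=\frac16$ and $\langle\mathbf c,\mathbf d\rangle_b=\frac18$. A positive leading coefficient contradicts (9) with $\mu>0$.

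**The scheme (4).** Its weights and nodes form the composite Simpson rule, which is exact for cubics. Direct multiplication gives

$$\mathbf d=(0,0,\tfrac14,\tfrac14,\tfrac14,\tfrac12)^T,\qquad \mathsf a\mathbf d=(0,0,0,\tfrac14,0,\tfrac14)^T,$$

$$\mathsf a^Tb=\tfrac1{12}(1,3,\tfrac12,\tfrac12,1,0)^T=B(\mathbf 1-\mathbf c),\qquad \mathsf a^TB\mathbf c=\tfrac1{12}(\tfrac12,2,\tfrac14,\tfrac14,1,0)^T=B(\tfrac12\mathbf 1-\mathbf d).$$

The last two identities say that $M\mathbf 1=M\mathbf c=0$. The remaining conditions for order four follow, with $\mathbf c^2$ the entrywise square:

$$b^T\mathbf d=\tfrac16,\qquad\langle\mathbf c,\mathbf d\rangle_b=\tfrac18,\qquad b^T\mathsf a\mathbf c^2=\tfrac1{12},\qquad b^T\mathsf a\mathbf d=\tfrac1{24}.$$

Finally, $\mathbf d^TM\mathbf d=2\langle\mathbf d,\mathsf a\mathbf d\rangle_b-\frac1{36}=\frac1{32}-\frac1{36}=\frac1{288}$. Thus $q=3$ and $\mu>0$. ∎

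*Proof of Proposition 1.* Use the splitting $Z=\tau(A+\gamma I)$, for which (7) and (11) hold at every $\tau$. Put $\zeta=\|Z\|$. Since $\langle Y,AY\rangle\le-\gamma\|Y\|^2$ and $\|A\|\le1$, we have $\zeta^2+\tau^2\gamma^2\le\tau^2$.

For Kutta's method,

$$M=\frac1{36}\begin{pmatrix}-1&8&-7\\8&-16&8\\-7&8&-1\end{pmatrix}.$$

With $r=K_1-2K_2+K_3$ and $x=\frac12(K_3-K_1)$, this gives $\mathcal Q=\frac13\|x\|^2-\frac19\|r\|^2$.

The stages satisfy $Y_1-2Y_2+Y_3=2(K_2-K_1)=2x-r$. Therefore

$$(I+Z)r=2Zx+\bar w,\qquad \bar w=w_1-2w_2+w_3 .$$

By (11) and Cauchy–Schwarz, $\|\bar w\|^2\le18\tau\gamma\,\mathcal E$. A second use of Cauchy–Schwarz gives

$$\tfrac19\|r\|^2\le\vartheta\big(\tfrac13\|x\|^2+\mathcal E\big),\qquad \vartheta=\frac{12\zeta^2+18\tau\gamma}{9(1-\zeta)^2}.$$

We have $\vartheta<1$ exactly when $3\zeta^2+18(\zeta+\tau\gamma)<9$. For $\tau\le\frac13$, the left side is at most $\frac13+6\sqrt2<9$. By (7),

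$$\|v^+\|^2\le\|v\|^2-(1-\vartheta)\mathcal E\le\big(1-\tfrac13(1-\vartheta)\tau\varepsilon\big)\|v\|^2 .$$

This bound is uniform in the state and the input, so the step is a strict contraction. ∎
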